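\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{DGM without boundary conditions: All solutions of the discounted linear-quadratic Hamilton-Jacobi-Bellman equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Hamilton-Jacobi-Bellman (HJB) equation on the whole space has no initial or boundary condition, so the objective function of the Deep Galerkin Method (DGM) reduces to the residual. We find all functions with zero residual for discounted stochastic linear-quadratic control, a class which contains the $21$-dimensional test problem of Sirignano and Spiliopoulos. The solutions are in one-to-one correspondence with the lower semicontinuous functions from a sphere to $(-\infty,+\infty]$. The correspondence preserves order and convergence, and the classical Riccati solutions correspond to indicator functions of invariant subspaces. The theorem holds for every controllable and observable system and every noise covariance, among viscosity solutions of quadratic growth. When the noise and the control are nondegenerate, it covers all classical solutions with no growth assumption, and each solution is given by an explicit formula up to a logarithmic error. In the test problem, every solution is a limit of neural networks with vanishing loss. Every solution other than the value function produces a feedback whose cost is almost surely infinite, although such solutions come arbitrarily close to the value function.
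\end{abstract}

\section{Residual minimization and HJB equations on the whole space}

The Deep Galerkin Method of Sirignano and Spiliopoulos \cite{DGM} fits a neural network to a differential operator, an initial condition, and a boundary condition. One of their test problems has only the first of these ingredients. It is the HJB equation for the discounted control of a discretized stochastic heat equation \cite[Section 5]{DGM}, which is stationary and posed on all of $\R^{21}$. Their network agrees with the value function to an average error of $0.1\%$.

It is natural to ask what else the network could have converged to without any increase in the loss. In other words, what are all the solutions of this equation? The quadratic solutions are classical. They come from an algebraic Riccati equation, and in the test problem there are $2^{21}$ of them. A finite list suggests that the value function is separated from its competitors. We show that the complete list is infinite-dimensional and connected, and we describe it exactly.

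Section \ref{S:overview} summarizes the classification and Section \ref{S:literature} compares it with earlier work. The equation and our assumptions are introduced in Section \ref{S:setup}, and the classification is stated in Section \ref{S:class}. Sections \ref{S:feedback} and \ref{S:networks} give its consequences for feedback controls and for neural networks. Section \ref{S:conclusion} concludes. All proofs are deferred to Appendix \ref{S:proofs}.

\subsection{The Zero Set of the Objective Function}\label{S:overview}

Let $V_+$ be the value function and let $V_-$ be the smallest Riccati solution. The feedback associated with $V_-$ gives unstable linear dynamics $\dot x=Mx$. With $\gamma>0$ the discount rate, we prove that every solution $V$ has a \emph{trace at infinity}
\[
h(z)=\lim_{t\to\infty}e^{-\gamma t}\,(V-V_-)(e^{tM}z)\in(-\infty,+\infty].
\]
The trace is determined by its values on a sphere. Our main result, Theorem \ref{T:main}, says that the trace determines the solution, and that every lower semicontinuous function on the sphere occurs as a trace. The value function is the solution whose trace is $+\infty$ on the whole sphere. When the control is nondegenerate,
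\[
V(x)=V_-(x)+\min_{z\in\R^d}\Big\{h(z)+\tfrac12(x-z)^\top\Gamma(x-z)\Big\}+O\big(\log(2+|x|)\big),
\]
where $\Gamma$ is the Hessian of $V_+-V_-$.

The main difficulty is uniqueness. A trace may be discontinuous and infinite in almost every direction, so equality of two traces gives no direct bound on the difference of the solutions. We first prove that all solutions obey the same one-sided Hessian bound. This makes the limit above monotone, up to a vanishing term, and bounds the solution from above by the minimum in the last display. An almost matching lower bound follows by comparison with time-dependent quadratic solutions. Convexity of the Hamiltonian then closes the gap between the two bounds.

\subsection{Relevant Literature}\label{S:literature}

Willems \cite{Willems} classified the symmetric solutions of the algebraic Riccati equation by invariant subspaces; see also \cite{LR}. You, Molu and Abraham \cite{YMA} recently brought this nonuniqueness to bear on learning. For deterministic systems they construct the quadratic solutions, observe that residual minimization can converge to an unstable one, and propose a positive definite architecture. Theorem \ref{T:main} extends Willems' classification from the matrix equation to the partial differential equation.

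The closest results on non-quadratic solutions concern undiscounted problems. Akian, Gaubert and Walsh \cite{AGW} represent the solutions of deterministic problems by semicontinuous functions on a max-plus Martin boundary. They compute this boundary for the dynamics $\dot x=u$ with cost $|x|^2+|u|^2$. Related first-order formulas are due to Ishii and Mitake \cite{IM}. This theory uses the fact that the minimum of two solutions is a solution, which fails in the presence of noise. If there is noise but no discount, and the noise covariance is proportional to the control matrix, then the Cole--Hopf transformation makes the equation linear. Solutions then correspond to measures on a Martin boundary; see \cite{COR} for Ornstein--Uhlenbeck processes. A positive discount destroys this linearity as well. Our result shows that the discounted equation with noise is nevertheless classified by semicontinuous functions, and that the parameter set does not depend on the noise.

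For ergodic Bellman equations, \cite{KS} studies which solutions give transient or ergodic closed loops, and \cite{BM} proves uniqueness results among solutions bounded from below. Our Sections \ref{S:feedback} and \ref{S:networks} are in the same spirit. Convergence of DGM training for boundary value problems is analyzed in \cite{JSC,SSC}. Other ways in which residual minimization can fail are studied in \cite{ETO,WLHW}. The ambiguity described here concerns exact solutions, so it is present for every choice of norm on the residual.

\section{The Linear-Quadratic HJB Equation}\label{S:setup}

Consider the control problem
\[
dX_t=(AX_t+Bu_t)\,dt+\Sigma\,dW_t,\qquad
\text{minimize }\ \E\int_0^\infty \frac{e^{-\gamma t}}{2}\big(X_t^\top QX_t+|u_t|^2\big)\,dt,
\]
with $X_t\in\R^d$. Put $G=BB^\top$ and $a=\Sigma\Sigma^\top$, and write $|p|_N^2=p^\top Np$. The HJB equation is
\begin{equation}\label{HJB}
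\cG[V]:=\gamma V-\tfrac12|x|_Q^2-Ax\cdot\nabla V+\tfrac12|\nabla V|_G^2-\tfrac12\tr(a\nabla^2V)=0,\qquad x\in\R^d.
\end{equation}
Solutions are continuous viscosity solutions \cite{CIL}. A function has \emph{quadratic growth} if $|V(x)|\le K(1+|x|^2)$ for some $K$. The following is assumed throughout.

\begin{condition}\label{C:main}\leavevmode
\begin{itemize}
\item The discount rate $\gamma$ is positive, and $Q$ is symmetric and nonnegative definite.
\item The pair $(A,B)$ is controllable and the pair $(Q,A)$ is observable.
\end{itemize}
\end{condition}

The matrices $a$ and $G$ may be singular and need not be related. Let $A_\gamma=A-\frac\gamma2I$. Under Condition \ref{C:main}, the Riccati equation
\begin{equation}\label{ARE}
Q+A_\gamma^\top P+PA_\gamma-PGP=0
\end{equation}
has symmetric solutions $P_+>0>P_-$ such that $A_\gamma-GP_+$ has its spectrum in the open left half-plane and $A_\gamma-GP_-$ has its spectrum in the open right half-plane \cite{LR,Willems}. The functions
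\[
V_\pm(x)=\tfrac12x^\top P_\pm x+\frac{\tr(aP_\pm)}{2\gamma}
\]
solve (\ref{HJB}), and $V_+$ is the value function. Define
\[
M=A-GP_-,\qquad \Gamma=P_+-P_-,\qquad \kappa=\frac{\tr(a\Gamma)}{2\gamma}.
\]
All eigenvalues of $M$ have real part larger than $\gamma/2$. Subtracting the two Riccati equations gives
\begin{equation}\label{gap}
\Gamma M+M^\top\Gamma=\gamma\Gamma+\Gamma G\Gamma .
\end{equation}

Let $\cH$ be the set of lower semicontinuous functions $h:\R^d\to(-\infty,+\infty]$ such that
\[
h(0)=0,\qquad h(e^{tM}z)=e^{\gamma t}h(z)\quad\text{for all }t\in\R,\ z\in\R^d.
\]
By (\ref{gap}), each nonzero orbit of $e^{tM}$ crosses the sphere $S=\{|z|_\Gamma=1\}$ exactly once, and it does so transversally. Restriction to $S$ therefore identifies $\cH$ with the set of \emph{all} lower semicontinuous functions $S\to(-\infty,+\infty]$. We denote by $\rho$ the element of $\cH$ which equals $1$ on $S$. For $h\in\cH$ we set
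\[
m_h(x)=\min_{z\in\R^d}\Big\{h(z)+\tfrac12|x-z|_\Gamma^2\Big\}.
\]
Finally, $h_n$ \emph{epi-converges} to $h$ on $S$ if, for each $z\in S$, we have $\liminf h_n(z_n)\ge h(z)$ for every sequence $z_n\to z$ in $S$, and $h_n(z_n)\to h(z)$ for at least one such sequence.

\section{Classification Theorem for the HJB Equation}\label{S:class}

\subsection{Solutions and their traces at infinity}

\begin{theorem}\label{T:main}
Assume Condition \ref{C:main}. For every solution $V$ of (\ref{HJB}) with quadratic growth, the limit
\begin{equation}\label{trace}
h(z)=\lim_{t\to\infty}e^{-\gamma t}(V-V_-)(e^{tM}z)
\end{equation}
exists for all $z\in\R^d$ and defines an element of $\cH$. Conversely, every $h\in\cH$ arises from exactly one such solution, denoted by $V_h$. These solutions have the following properties.
\begin{enumerate}
\item[(i)] $V_h\le V_{h'}$ if and only if $h\le h'$.
\item[(ii)] $V_{h_n}\to V_h$ locally uniformly if and only if $h_n$ epi-converges to $h$ on $S$.
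\item[(iii)] $V_+-V_h$ is convex and nonnegative. It vanishes identically if and only if $h=+\infty$ on $S$.
\item[(iv)] $V_h\le V_-+m_h+\kappa$, with equality if $a=0$. If $G>0$, there is a constant $K$, depending on $h$, such that
\[
V_h(x)\ge V_-(x)+m_h(x)-K\log(2+|x|).
\]
\end{enumerate}
\end{theorem}

\subsection{Regularity and removal of the growth assumption}

\begin{theorem}\label{T:growth}
Assume Condition \ref{C:main}.
\begin{enumerate}
\item[(i)] If $a>0$, every $V_h$ is smooth and $|V_h|+|\nabla V_h|^2+|\nabla^2V_h|\le K(1+|x|^2)$. The constant depends on $h$ only through a lower bound for $h$ on $S$.
\item[(ii)] If $a>0$ and $G>0$, every $C^2$ solution of (\ref{HJB}) on $\R^d$ is one of the $V_h$.
\item[(iii)] If $a=0$, every viscosity solution of (\ref{HJB}) on $\R^d$ is one of the $V_h$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{S:proofs}. Two remarks and an example illustrate them.

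\begin{remark}
Let $L$ be an $M$-invariant subspace, and let $h=0$ on $L$ and $h=+\infty$ elsewhere. Then $m_h$ is half the squared $\Gamma$-distance to $L$, and $V_h-V_--m_h$ is constant. These are the solutions of (\ref{ARE}) listed by Willems. The choices $L=\{0\}$ and $L=\R^d$ give $V_+$ and $V_-$.
\end{remark}

\begin{remark}\label{R:path}
By (i) and (ii) of Theorem \ref{T:main}, the map $s\mapsto V_{h+s\rho}$, $0\le s\le\infty$, is a continuous increasing path of solutions from $V_h$ to $V_+$. Hence the set of solutions is connected, and the value function is not isolated in it. For $d=1$ the set is a two-parameter family. For $d\ge2$ it is infinite-dimensional.
\end{remark}

\begin{example}[Stochastic heat equation]\label{E:heat}
Consider the equation of \cite[Section 5]{DGM} with target profile zero and mesh size $\Delta$. It is (\ref{HJB}) with
\[
Q=2\Delta I,\qquad G=\frac{1}{2\lambda\Delta}I,\qquad a=\frac{\sigma^2}{\Delta}I,
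\]
and with $A$ equal to $\alpha$ times the discrete Dirichlet Laplacian. The eigenvalues of $A$ are $-\mu_j$, where $\mu_j=4\alpha\Delta^{-2}\sin^2\frac{j\pi}{2(d+1)}$. Put $\omega_j=\sqrt{(\mu_j+\gamma/2)^2+1/\lambda}$. In an orthonormal eigenbasis of $A$,
\[
M=\operatorname{diag}\big(\tfrac\gamma2+\omega_j\big),\qquad
\Gamma=\operatorname{diag}(4\lambda\Delta\omega_j),\qquad
A-GP_+=\operatorname{diag}\big(\tfrac\gamma2-\omega_j\big)<0 .
\]
The eigenvalues of $M$ are distinct, so there are $2^d$ Riccati solutions. For $d=21$, the full set of classical solutions is parametrized by the lower semicontinuous functions from a $20$-dimensional sphere to $(-\infty,+\infty]$.
\end{example}

\section{Feedback Controls of the Spurious Solutions}\label{S:feedback}

A solution $V_h$ prescribes the control $u_t=-B^\top\nabla V_h(X_t)$. The resulting state equation is
\begin{equation}\label{loop}
dX_t=\big(AX_t-G\nabla V_h(X_t)\big)\,dt+\Sigma\,dW_t,\qquad X_0=x.
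\end{equation}
The next theorem shows that the state escapes to infinity along orbits on which the trace is finite.

\begin{theorem}\label{T:feedback}
Assume Condition \ref{C:main}, $a>0$ and $Q>0$. Let $V_h\ne V_+$ and $x\in\R^d$. Then $\zeta=\lim_{t\to\infty}e^{-tM}X_t$ exists and satisfies $h(\zeta)<\infty$ almost surely. The event $\{\zeta\neq0\}$ has positive probability, and on this event
\[
\int_0^\infty e^{-\gamma t}X_t^\top QX_t\,dt=\infty .
\]
If all eigenvalues of $A-GP_+$ have negative real part, as in Example \ref{E:heat}, the event has probability one.
\end{theorem}

\section{Limits of Neural Networks with Vanishing Loss}\label{S:networks}

Let $\nu$ be a probability density on $\R^d$ which is locally bounded away from zero and has finite moments of all orders. A nondegenerate Gaussian is an example. The DGM objective function for (\ref{HJB}) is
\[
J(f)=\int_{\R^d}|\cG[f](x)|^2\,\nu(x)\,dx .
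\]
Let $\mathfrak C$ be the class of networks with one hidden layer and a nonconstant activation $\psi\in C^2(\R)$ such that $\psi,\psi',\psi''$ are bounded. Convergence in $W^{2,p}(\nu)$ means convergence in $L^p(\nu)$ of all derivatives of order at most two.

\begin{theorem}\label{T:networks}
Assume Condition \ref{C:main}, $a>0$ and $G>0$. Let $h\in\cH$ and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] There are $f^n\in\mathfrak C$ such that $J(f^n)\to0$ and $f^n\to V_h$ locally uniformly and in $W^{2,p}(\nu)$.
\item[(ii)] Conversely, suppose that $f^n\in C^2(\R^d)$ are locally bounded from below, uniformly in $n$, and that $J(f^n)\to0$. Then a subsequence converges in $L^2_{\rm loc}$ to $V_{h'}$ for some $h'\in\cH$.
\item[(iii)] $V_{h+s\rho}\to V_+$ in $W^{2,p}(\nu)$ as $s\to\infty$.
\item[(iv)] Let $\underline V<V_+$ be continuous. If $(\underline V-V_-)/\rho\to+\infty$ as $|x|\to\infty$, then every sequence of $C^2$ functions $f^n\ge\underline V$ with $J(f^n)\to0$ converges to $V_+$ in $L^2_{\rm loc}$. If instead this ratio is bounded above near infinity, then $V_{s\rho}>\underline V$ for all large $s$.
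\end{enumerate}
\end{theorem}

\begin{remark}
In Example \ref{E:heat}, part (iii) gives exact solutions with arbitrarily small average percent error. By Theorem \ref{T:feedback}, their feedbacks have almost surely infinite cost. Thus zero residual and high sampled accuracy together do not certify the control. Part (iv) says how much side information is needed. The bound $\underline V=0$ is enough, because $P_-<0$ and $\rho$ grows subquadratically. This supports the use of nonnegative architectures, proposed for deterministic problems in \cite{YMA}.
\end{remark}

\section{Conclusion}\label{S:conclusion}

The discounted linear-quadratic HJB equation on $\R^d$ has a hidden boundary condition, namely a lower semicontinuous function on a sphere at infinity. Once this function is prescribed, the solution exists, is unique, and depends on it continuously and monotonically. The DGM objective function leaves it entirely free.

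Several questions remain. We have not determined which trace stochastic gradient descent selects from a given initialization. We also do not know whether the growth assumption can be dropped when $a\ne0$ and one of $a,G$ is singular. Finally, our constants depend on the dimension, so a classification for the stochastic heat equation itself would require further ideas.

\appendix

\section{Proofs of the classification results}\label{S:proofs}

The letters $K$ and $c$ denote positive constants whose values may vary. Subsolutions are upper semicontinuous and supersolutions are lower semicontinuous.

\subsection{A change of variables}

In terms of $v=V-V_-$, equation (\ref{HJB}) reads
\begin{equation}\label{red}
\gamma v-Mx\cdot\nabla v+\tfrac12|\nabla v|_G^2-\tfrac12\tr(a\nabla^2v)=0 .
\end{equation}
The value function corresponds to $v=\frac12|x|_\Gamma^2+\kappa$. For any function $v$, put
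\[
\widehat v(t,y)=e^{-\gamma t}v(e^{tM}y),\qquad (t,y)\in\R\times\R^d .
\]
Then $v$ is a subsolution (supersolution) of (\ref{red}) if and only if $U=\widehat v$ is a subsolution (supersolution) of
\begin{equation}\label{par}
-\partial_tU+\tfrac12|\nabla U|_{G_t}^2-\tfrac12\tr(a_t\nabla^2U)=0,
\end{equation}
where
\[
G_t=e^{\gamma t}e^{-tM}Ge^{-tM^\top},\qquad a_t=e^{-tM}ae^{-tM^\top}.
\]
The trace is the terminal value of $\widehat v$ at $t=\infty$. The factor $e^{\gamma t}$ appears in $G_t$ but not in $a_t$, which explains why the set of traces does not depend on the noise.

Fix $b\in(\gamma/2,\gamma)$ such that $\|e^{-tM}\|\le Ke^{-bt}$ for $t\ge0$. Both $G_t$ and $a_t$ decay exponentially as $t\to\infty$. By (\ref{gap}),
\begin{equation}\label{gram}
C_t:=\int_0^tG_s\,ds=\Gamma^{-1}-e^{\gamma t}e^{-tM}\Gamma^{-1}e^{-tM^\top},\qquad C_t\uparrow\Gamma^{-1}\ \text{ as }t\to\infty .
\end{equation}

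The function $\rho$ is continuous, is smooth away from $0$, and tends to infinity at infinity. It satisfies
\begin{equation}\label{rho}
\rho(x)\le K(1+|x|^{\gamma/b}),\qquad \rho(x+y)\le K\big(\rho(x)+\rho(y)\big).
\end{equation}
The first bound holds because $|e^{tM}z|\ge ce^{bt}$ for $z\in S$ and $t\ge0$; note that $\gamma/b<2$. The second reduces by homogeneity to the compact set $\{\rho(x)+\rho(y)=1\}$.

Every $h\in\cH$ satisfies $h\ge-k\rho$ for some $k>0$. Hence, for $\theta>0$, the minimum
\[
m_h^\theta(x)=\min_z\Big\{h(z)+\tfrac\theta2|x-z|_\Gamma^2\Big\}
\]
is attained. It is continuous in $x$, concave in $\theta$, at most $\min\{h(x),\frac\theta2|x|_\Gamma^2\}$, and increases to $h(x)$ as $\theta\to\infty$. From (\ref{rho}) we get $m_h^{1/2}\ge-K_1(1+\rho)$, where $K_1$ depends on $h$ only through $k$. Concavity in $\theta$ then gives
\begin{equation}\label{conc}
m_h^{1-\eta/2}\ge(1-\eta)m_h-\eta K_1(1+\rho),\qquad 0<\eta<1 .
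\end{equation}
By homogeneity, $m_h^{\theta_t}\le\widehat{m_h^\theta}(t,\cdot)\le h$ for $t\geq 0$, with $\theta_t=c\theta e^{(2b-\gamma)t}$. Consequently
\begin{equation}\label{mtrace}
\widehat{m_h^\theta}(t,z)\to h(z)\quad\text{as }t\to\infty .
\end{equation}

We use the maximum principle for backward equations such as (\ref{par}) in the following form. Suppose that $Y$ is a subsolution and $\Theta$ is a classical supersolution on $[t_0,t_1]\times\R^d$, and that $Y-\Theta\to-\infty$ as $|y|\to\infty$, uniformly in $t$. Then $Y-\Theta\le\max_y(Y-\Theta)(t_1,y)$ on $(t_0,t_1]\times\R^d$. Indeed, $Y-\Theta-\delta/(t-t_0)$ cannot have an interior maximum when $\delta>0$. There is a symmetric minimum principle for supersolutions.

\subsection{A one-sided Hessian bound}

The first two lemmas are standard consequences of convexity. The second is a case of the comparison theorem of Da Lio and Ley \cite{DL}, whose strategy we follow.

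\begin{lemma}\label{L:convex}
The average of two subsolutions of (\ref{par}) is a subsolution. If $U_1$ is a subsolution, $U_2$ is a supersolution and $0<\eta<1$, then $(U_2-(1-\eta)U_1)/\eta$ is a supersolution. The same statements hold for (\ref{red}).
\end{lemma}

\begin{proof}
For $r\ne0$, let $\cS_r$ be the class of subsolutions of
\[
-\partial_tY+\tfrac1{2r}|\nabla Y|_{G_t}^2-\tfrac12\tr(a_t\nabla^2Y)=0 .
\]
For $r>0$, $U$ is a subsolution of (\ref{par}) exactly when $rU\in\cS_r$. It is a supersolution exactly when $-U\in\cS_{-1}$. It suffices to prove that $\cS_r+\cS_s\subset\cS_{r+s}$ whenever $rs(r+s)>0$, and to take $(r,s)=(\frac12,\frac12)$ or $(1-\eta,-1)$.

Let $Y_1\in\cS_r$ and $Y_2\in\cS_s$, and suppose that $Y_1+Y_2-\varphi$ has a strict local maximum, with $\varphi$ smooth. Near that point, maximize
\[
Y_1(t,y)+Y_2(t,y')-\varphi(t,y)-|y-y'|^2/(2\epsilon).
\]
Apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL} to $Y_1-\varphi$ and $Y_2$, with time reversed. Its hypothesis on time derivatives follows from the differential inequalities. We obtain limiting superjets $(q_i,p_i,H_i)$ of $Y_i$, at a common time $t$, such that
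\[
q_1+q_2=\partial_t\varphi,\qquad p_1+p_2=\nabla\varphi,\qquad H_1+H_2\le\nabla^2\varphi .
\]
Add the two viscosity inequalities and use
\[
\frac{|p_1|_{G_t}^2}{r}+\frac{|p_2|_{G_t}^2}{s}-\frac{|p_1+p_2|_{G_t}^2}{r+s}=\frac{|sp_1-rp_2|_{G_t}^2}{rs(r+s)}\ge0 .
\]
Letting $\epsilon\to0$ proves the inclusion. The statements for (\ref{red}) follow by the change of variables.
\end{proof}

\begin{lemma}\label{L:parcomp}
Let $U_1$ be a continuous subsolution and $U_2$ a continuous supersolution of (\ref{par}), with $|U_i|\le K_0(1+|y|^2)$ on $[0,T]\times\R^d$. If $U_1\le U_2$ at time $T$, then $U_1\le U_2$ on $[0,T]\times\R^d$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:convex}, $Y=((1-\eta)U_1-U_2)/\eta$ belongs to $\cS_{-1}$. Moreover, $Y\le2K_0\eta^{-1}(1+|y|^2)$ and $Y(T,y)\le K_0(1+|y|^2)$. Choose $\Lambda$ with $G_t,a_t\le\Lambda I$ on $[0,T]$. For $k>0$, put $L_k=\Lambda(4ek+d)$ and
\[
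\phi_{k,s}(t,y)=ke^{L_k(s-t)}(1+|y|^2).
\]
For $t\in[0,T]$ with $0\le s-t\le1/L_k$, this function satisfies
\begin{equation}\label{barrier}
-\partial_t\phi-\Lambda|\nabla\phi|^2-\tfrac12\tr(a_t\nabla^2\phi)\ge0 .
\end{equation}

Let $\Psi=\phi_{K_0,T}$ and $T_1=\max\{0,T-1/L_{K_0}\}$. Suppose that $Y\le\Psi$ at some time $s\in(T_1,T]$, as is the case for $s=T$. Fix $k>2K_0/\eta$ and set $\Theta=\log(e^\Psi+\epsilon e^{\phi_{k,s}})$. The first derivatives of $\Theta$ are a convex combination of those of $\Psi$ and $\phi_{k,s}$. Its Hessian is at most the same combination of the two matrices $\nabla^2\phi+\nabla\phi\nabla\phi^\top$. By (\ref{barrier}), $\Theta$ is therefore a supersolution of the equation defining $\cS_{-1}$.

Since $Y-\Theta\to-\infty$ at spatial infinity, the maximum principle gives $Y\le\Theta$ for $\max\{T_1,s-1/L_k\}\le t\le s$. Letting $\epsilon\to0$ gives $Y\le\Psi$ there. After finitely many such steps, $Y\le\Psi$ on $[T_1,T]$. Neither $T_1$ nor $\Psi$ depends on $\eta$, so we may let $\eta\to0$ to get $U_1\le U_2$ on $[T_1,T]$. Repeating the argument covers $[0,T]$.
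\end{proof}

The next bound is of the same type as Hamilton's matrix Harnack estimate \cite{Hamilton}.

\begin{proposition}\label{P:semi}
Let $v$ solve (\ref{red}) and have quadratic growth. Then $v-\frac12|x|_\Gamma^2$ is concave, and $w=v-\kappa$ is a subsolution of
\begin{equation}\label{first}
\gamma w-Mx\cdot\nabla w+\tfrac12|\nabla w|_G^2=0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $T>0$ and $p\in\R^d$, and put $D_t=C_T-C_t$. Since $\dot D_t=-G_t$, the function
\[
U^p(t,y)=\widehat v(t,y+D_tp)-p\cdot y-\tfrac12p^\top D_tp
\]
again solves (\ref{par}). The average of $U^p$ and $U^{-p}$ is a subsolution, and it equals $\widehat v$ at time $T$. Lemma \ref{L:parcomp} at time $0$ gives
\[
v(y+C_Tp)+v(y-C_Tp)-2v(y)\le p^\top C_Tp .
\]
Take $p=\Gamma z$ and let $T\to\infty$. By (\ref{gram}), $v(y+z)+v(y-z)-2v(y)\le|z|_\Gamma^2$, which is the asserted concavity.

Now let a test function with gradient $p$ touch $v$ from above at $x_0$. By concavity, the function $v(x_0)+p\cdot(x-x_0)+\frac12|x-x_0|_\Gamma^2$ also touches $v$ from above at $x_0$. Using it in (\ref{red}) yields
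\[
\gamma v(x_0)-Mx_0\cdot p+\tfrac12|p|_G^2\le\tfrac12\tr(a\Gamma)=\gamma\kappa. \qedhere
\]
\end{proof}

\subsection{Comparison at infinity}

We say that a function $v$ \emph{lies above $h$ at infinity} if $v\ge-K(1+\rho)$ for some $K$ and
\[
\liminf_{t\to\infty,\ y\to z}\widehat v(t,y)\ge h(z)\qquad\text{for all }z\in\R^d .
\]
Adding a constant to $v$ does not affect this property.

\begin{lemma}\label{L:upper}
Let $w$ be a continuous subsolution of (\ref{first}). Then $\widehat w(t,\cdot)$ increases to some $h\in\cH$ as $t\to\infty$. Moreover, $w$ lies above $h$ at infinity and $w\le m_h$.
\end{lemma}

\begin{proof}
For $p\in\R^d$, let $Z(t,y)=\widehat w(t,y+C_tp)+\frac12p^\top C_tp$. In the viscosity sense,
\[
\partial_tZ\ge\tfrac12|\nabla Z+p|_{G_t}^2\ge0,
\]
so $Z$ is nondecreasing in $t$.

First take $p=0$. The limit $h$ of $\widehat w(t,\cdot)$ is an increasing limit of continuous functions. It is therefore lower semicontinuous, and the required $\liminf$ inequality holds. Clearly $h(0)=0$. The identity $\widehat w(t,e^{sM}y)=e^{\gamma s}\widehat w(t+s,y)$ gives the homogeneity of $h$. For $z\in S$ and $t\ge0$ we have $w(e^{tM}z)\ge e^{\gamma t}w(z)$, and hence $w\ge-K(1+\rho)$.

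Next take $p=C_T^{-1}(z-x)$ with $T$ large. The inequality $Z(0,x)\le Z(T,x)$ reads
\[
w(x)\le\widehat w(T,z)+\tfrac12(z-x)^\top C_T^{-1}(z-x).
\]
Letting $T\to\infty$ and minimizing over $z$ gives $w\le m_h$.
\end{proof}

\begin{lemma}\label{L:lower}
Let $v$ be a supersolution of (\ref{red}) which lies above $h\in\cH$ at infinity. Then
\[
v\ge m_h^\theta-\ell(\theta),\qquad 0<\theta<1,
\]
where $\ell(\theta)$ is finite and does not depend on $v$ or $h$. If $a=0$, then $\ell=0$. If $G>0$, then $\ell(\theta)\le K\log\frac{2}{1-\theta}$.
\end{lemma}

\begin{proof}
Put
\[
N_t=\big((\theta^{-1}-1)\Gamma^{-1}+C_t\big)^{-1},\qquad \ell(\theta)=\frac12\int_0^\infty\tr(a_tN_t)\,dt .
\]
The matrix $N_t$ is positive definite on $[t_0,\infty)$ for some $t_0<0$. It satisfies $\dot N_t=-N_tG_tN_t$ and decreases to $\theta\Gamma$. The integral converges because $a_t$ decays exponentially. If $G>0$, then $C_t\ge c\min\{t,1\}I$ for $t\geq0$. Thus $\|N_t\|\le K/(1-\theta+\min\{t,1\})$, which gives the logarithmic bound.

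Fix $x$. Direct substitution shows that
\[
q(t,y)=-\tfrac12(y-x)^\top N_t(y-x)+\tfrac12\int_0^t\tr(a_sN_s)\,ds
\]
is a classical solution of (\ref{par}). For $t\ge t_0$ we have $\widehat v(t,y)\ge-K(1+\rho(y))$. By (\ref{rho}), it follows that $\widehat v-q\to+\infty$ as $|y|\to\infty$, uniformly in $t\ge t_0$. The minimum principle gives, for each $T>0$, a point $y_T$ with
\[
(\widehat v-q)(T,y_T)\le(\widehat v-q)(0,x)=v(x).
\]
The points $y_T$ are bounded. If $z$ is a limit point as $T\to\infty$, then
\[
h(z)+\tfrac\theta2|z-x|_\Gamma^2-\ell(\theta)\le v(x). \qedhere
\]
\end{proof}

\begin{lemma}\label{L:sub}
Let $g\in\cH$ be finite, and smooth away from $0$. There is a smooth function $\underline v_g$ which is a subsolution of both (\ref{red}) and (\ref{first}) and satisfies $|\underline v_g-g|\le K(1+\rho^\beta)$ for some $\beta\in(0,1)$. It lies above $g$ at infinity, and $\underline v_g\le m_g$.
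\end{lemma}

\begin{proof}
Let $\beta_0=2-2b/\gamma\in(0,1)$ and fix $\beta\in(\beta_0,1)$. Let $\phi$ be a smooth function which equals $g-\rho^\beta$ on $\{\rho\ge1\}$. Differentiate the homogeneity relations for $g$ and $\rho^\beta$, and use $\|e^{-tM}\|\le Ke^{-bt}$. On $\{\rho\ge1\}$ this gives
\[
\gamma\phi-Mx\cdot\nabla\phi=-\gamma(1-\beta)\rho^\beta,\qquad
|\nabla\phi|^2\le K\rho^{\beta_0},\qquad |\nabla^2\phi|\le K .
\]
Hence the left sides of (\ref{red}) and (\ref{first}), evaluated at $\phi$, are bounded above on $\R^d$. Subtracting a large constant from $\phi$ produces $\underline v_g$. Since $\beta<1$, we have $\widehat{\underline v_g}(t,\cdot)\to g$. The remaining claims follow from Lemma \ref{L:upper}.
\end{proof}

\begin{proposition}\label{P:comp}
Let $h\in\cH$. Let $v_1$ be a subsolution of (\ref{red}) with $v_1\le m_h+\kappa$, and let $v_2$ be a supersolution which lies above $h$ at infinity. Then $v_1\le v_2$.
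\end{proposition}

\begin{proof}
For $0<\eta<1$, the function $\tilde v=(v_2-(1-\eta)v_1)/\eta$ is a supersolution by Lemma \ref{L:convex}. Lemma \ref{L:lower} and (\ref{conc}) give
\[
\tilde v\ge-K_1(1+\rho)-\frac{\ell(1-\eta/2)+\kappa}{\eta}.
\]
The coefficient of $\rho$ does not depend on $\eta$. Take $g=-(K_1+1)\rho$ in Lemma \ref{L:sub}. Then $\tilde v-\underline v_g$ tends to $+\infty$ at infinity, so it attains its minimum. At a minimum point, the supersolution inequality for $\tilde v$ and the subsolution inequality for $\underline v_g$ give $\gamma(\tilde v-\underline v_g)\ge0$. Therefore $v_2\ge(1-\eta)v_1+\eta\underline v_g$ everywhere. Let $\eta\to0$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T:main}]
\emph{Traces and uniqueness.} Let $v$ solve (\ref{red}) and have quadratic growth. By Proposition \ref{P:semi} and Lemma \ref{L:upper}, it has a trace $h\in\cH$, lies above $h$ at infinity, and satisfies
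\begin{equation}\label{ub}
v\le m_h+\kappa\le\tfrac12|x|_\Gamma^2+\kappa .
\end{equation}
Let $v'$ be another such solution, with trace $h'\ge h$. Then $v'$ lies above $h$ at infinity, so $v\le v'$ by Proposition \ref{P:comp}. This proves uniqueness and one direction of (i). The other direction is immediate from (\ref{trace}). The trace of $V_+$ is $+\infty$ on $S$, because $2b>\gamma$. Together with Proposition \ref{P:semi} and (\ref{ub}), this proves (iii).

\emph{Existence.} Fix $h\in\cH$. We claim that $\overline v=m_h+\kappa$ is a supersolution. Let $\varphi$ touch $\overline v$ from below at $x$. Let $z$ attain the minimum defining $m_h(x)$, and put $y=x-z$. Then $\nabla\varphi(x)=\Gamma y$ and $\nabla^2\varphi(x)\le\Gamma$. The function $t\mapsto e^{\gamma t}h(z)+\frac12|x-e^{tM}z|_\Gamma^2$ has a minimum at $t=0$, so $\gamma h(z)=Mz\cdot\Gamma y$. The left side of (\ref{red}), evaluated for $\varphi$ at $x$, is thus at least
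\[
\big(\gamma h(z)-Mz\cdot\Gamma y\big)+\tfrac12y^\top\big(\gamma\Gamma+\Gamma G\Gamma-\Gamma M-M^\top\Gamma\big)y=0,
\]
where we used (\ref{gap}). This proves the claim.

Let $v$ be the supremum of all subsolutions below $\overline v$. By Lemma \ref{L:sub}, this family contains $\underline v_g$ for every $g\in\cH$ which is smooth on $S$ and satisfies $g\le h$. By Perron's construction \cite[Section 4]{CIL}, $v$ is a subsolution and its lower semicontinuous envelope $v_*$ is a supersolution. Since $h$ is the supremum of these functions $g$, the function $v_*$ lies above $h$ at infinity. Proposition \ref{P:comp} gives $v\le v_*$, so $v$ is a continuous solution. It has quadratic growth because $-K(1+\rho)\le v\le\overline v$. Its trace is at least $h$, and it is at most $h$ because $v\le h+\kappa$. We denote this solution by $v_h$.

\emph{Proof of (iv).} The upper bound is (\ref{ub}). Lemma \ref{L:lower}, (\ref{conc}) and $m_h\le\frac12|x|_\Gamma^2$ give
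\[
v_h(x)\ge m_h(x)-K\eta(1+|x|^2)-\ell(1-\eta/2).
\]
If $a=0$, let $\eta\to0$. If $G>0$, choose $\eta=(2+|x|^2)^{-1}$.

\emph{Proof of (ii).} We use two facts from \cite[Chapter 7]{RW}: every sequence has an epi-convergent subsequence, and the minima of a uniformly coercive epi-convergent sequence converge.

Suppose that $h_n$ epi-converges to $h$ on $S$. By compactness of $S$, we have $h_n\ge-k\rho$ with $k$ independent of $n$. Hence $h_n$ epi-converges to $h$ on $\R^d$, and $m_{h_n}^\theta\to m_h^\theta$ pointwise. We also have
\[
-K_1(1+\rho)-\ell(\tfrac12)\le m_{h_n}^{1/2}-\ell(\tfrac12)\le v_{h_n}\le m_{h_n}+\kappa\le\tfrac12|x|_\Gamma^2+\kappa .
\]
These bounds and Proposition \ref{P:semi} make the sequence $v_{h_n}$ precompact for locally uniform convergence. Any limit is a solution which lies between $m_h^{1/2}-\ell(\frac12)$ and $m_h+\kappa$. By (\ref{mtrace}) its trace is $h$, so it equals $v_h$.

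Conversely, suppose that $v_{h_n}\to v_h$ locally uniformly. Then $h_n\ge v_{h_n}-\kappa$ is bounded below on $S$, uniformly in $n$. Every subsequence therefore has a further subsequence which epi-converges to some $h'\in\cH$. By the previous paragraph $v_{h'}=v_h$, so $h'=h$. Hence the whole sequence epi-converges to $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:growth}]
(i) The function $v=v_h$ satisfies $|v|\le K(1+|x|^2)$, with the stated dependence on $h$. Concavity of $v-\frac12|x|_\Gamma^2$ then gives $|\nabla v|\le K(1+|x|)$. By the equation, $\tr(a\nabla^2v)\ge-K(1+|x|^2)$ in the viscosity sense. The same inequality holds in distributions, since $a$ is constant and positive definite. Combining it with $\nabla^2v\le\Gamma$ gives $|\nabla^2v|\le K(1+|x|^2)$. The equation now holds almost everywhere, and Schauder estimates give smoothness.

(ii) We use a gradient estimate in the style of Li and Yau \cite{LY}. A $C^2$ solution $v$ of (\ref{red}) is smooth. After a linear change of variables we may assume that $G=I$. Put
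\[
p=\nabla v,\qquad H=\nabla^2v,\qquad Z=\gamma v+\tfrac14|p|^2,\qquad
\cL=\tfrac12\tr(a\nabla^2)+(Mx-p)\cdot\nabla .
\]
The equation and its derivative give $\cL v=\gamma v-\frac12|p|^2$ and $\cL p=(\gamma I-M^\top)p$. Hence
\begin{gather*}
\cL Z\ge\gamma Z-K|p|^2+\tfrac14\tr(aH^2),\\
\tfrac12\tr(aH)=Z+\tfrac14|p|^2-Mx\cdot p\ge Z+\tfrac18|p|^2-2|Mx|^2 .
\end{gather*}
For $R\ge1$, let $\chi=(1-|x|^2/(4R^2))^2$ on the ball $\{|x|\le2R\}$. Then $|\nabla\chi|\le K\chi^{1/2}/R$ and $|\nabla^2\chi|\le K/R^2$.

Suppose that the maximum of $\chi Z$ exceeds $16\|M\|^2R^2$, and work at a maximum point. There $2|Mx|^2\le Z/2$. With $N=Z+|p|^2$, we get $\tr(aH)\ge N/4$. Since $(\tr(aH))^2\le\tr(a)\tr(aH^2)$, it follows that $\cL Z\ge cN^2-KN$. Using $\nabla Z=-Z\nabla\chi/\chi$, we obtain
\[
0\ge\cL(\chi Z)\ge\chi(cN^2-KN)-KZ\big(1+\chi^{1/2}|p|\big).
\]
Division by $N$ gives $c\chi N\le K(1+\sqrt{\chi N})$, and so $\chi Z\le\chi N\le K$. In all cases $\max\chi Z\le KR^2$. Therefore
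\[
\gamma v+\tfrac14|\nabla v|^2\le K_2(1+|x|^2)\qquad\text{on }\R^d .
\]
This bounds $v$ from above. The function $\phi=(K_2+1)(1+|x|^2)-\gamma v$ satisfies $\phi\ge1+|x|^2+\frac14|\nabla v|^2$, and hence $|\nabla\phi|\le K\sqrt\phi$. Thus $\sqrt\phi$ is Lipschitz, which gives a quadratic lower bound for $v$. Theorem \ref{T:main} now applies.

(iii) When $a=0$, Lemma \ref{L:upper} applies directly to $v$. It gives $-K(1+\rho)\le v\le\frac12|x|_\Gamma^2$, so $v$ has quadratic growth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:feedback}]
Write $v=v_h$. The drift of (\ref{loop}) is $Mx-G\nabla v(x)$, which is smooth and has linear growth. The process therefore exists for all time, and its supremum over a bounded interval has moments of all orders. Put $Y_t=e^{-tM}X_t$ and $\xi_t=\nabla\widehat v(t,Y_t)$. Then
\[
dY_t=-G_t\xi_t\,dt+e^{-tM}\Sigma\,dW_t .
\]
By It\^o's formula, (\ref{par}) and its spatial derivative, the processes
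\[
\widehat v(t,Y_t)+\tfrac12\int_0^t|\xi_s|_{G_s}^2\,ds\qquad\text{and}\qquad\xi_t
\]
are local martingales. The moment bounds make them martingales.

Let $I_T=\E\int_0^T|\xi_t|_{G_t}^2dt$. We have $\widehat v\ge-K(1+\rho)$ for $t\ge0$, and $G_t,a_t$ are integrable on $(0,\infty)$. The first martingale and the Cauchy--Schwarz inequality give
\[
I_T\le2v(x)+K\big(1+\E\rho(Y_T)\big),\qquad \E|Y_T|^2\le K(1+|x|^2+I_T).
\]
Since $\rho$ is subquadratic, $I_T\le K(1+|x|^2)$ uniformly in $T$. It follows that $Y_t$ converges almost surely and in $L^2$ to a limit $\zeta$, with $\E|\zeta|^2\le K(1+|x|^2)$. Since $v$ lies above $h$ at infinity and $\E\widehat v(T,Y_T)\le v(x)$, Fatou's lemma applied to $\widehat v(T,Y_T)+K(1+\rho(Y_T))$ shows that $h(\zeta)<\infty$ almost surely.

Let $w=V_+-V_h$ and $\pi(x)=\mathbb P_x(\zeta\ne0)$. Because $\E\xi_t=\nabla v(x)$, (\ref{gram}) gives
\[
\E\zeta=x-\Gamma^{-1}\nabla v(x)=\Gamma^{-1}\nabla w(x).
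\]
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{pi}
|\nabla w(x)|^2\le K\pi(x)(1+|x|^2).
\end{equation}
Two distinct solutions cannot differ by a constant, since $\gamma>0$. Thus $\pi\ge c$ on some open ball $D$. The Markov property gives $\mathbb P(\zeta\ne0\,|\,\mathcal F_t)=\pi(X_t)$, and therefore $\pi(x)\ge c\,\mathbb P_x(X_1\in D)$. The last probability is lower semicontinuous in $x$, and it is positive by Girsanov's theorem. Hence $\pi$ is bounded away from zero on compact sets. On $\{\zeta\ne0\}$ we have $\liminf e^{-bt}|X_t|>0$. Since $2b>\gamma$ and $Q>0$, the cost integral diverges on this event.

Finally, suppose that $F=A-GP_+$ is stable. By L\'evy's zero-one law, $\pi(X_t)\to0$ almost surely on $\{\zeta=0\}$. On that event we therefore have $|X_t|\to\infty$, and (\ref{pi}) gives $|\nabla w(X_t)|=o(|X_t|)$. Let $dO_t=FO_t\,dt+\Sigma\,dW_t$ with $O_0=0$, and put $R_t=X_t-O_t$. Then
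\[
\dot R_t=FR_t+G\nabla w(X_t).
\]
Choose $N>0$ with $F^\top N+NF=-I$. On $\{\zeta=0\}$, for all large $t$,
\[
\frac{d}{dt}|R_t|_N^2\le-\tfrac12|R_t|^2+|O_t|^2 .
\]
The time averages of $|O_t|^2$ converge to a finite limit by the ergodic theorem. Integrating the last inequality shows that the time averages of $|R_t|^2$, and hence of $|X_t|^2$, stay bounded. This contradicts $|X_t|\to\infty$. Thus $\mathbb P_x(\zeta=0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:networks}]
(i) We may assume that $p\ge\max\{4,d+1\}$. Theorem 4 of \cite{Hornik} states that, for a finite measure $\nu$, every $C^2$ function with finite $W^{2,p}(\nu)$ norm is a limit in that norm of elements of $\mathfrak C$. It applies to $V_h$ by Theorem \ref{T:growth}(i). H\"older's inequality gives $\cG[f^n]\to\cG[V_h]=0$ in $L^2(\nu)$. Morrey's inequality gives locally uniform convergence.

(ii) The residuals $\cG[f^n]$ tend to zero in $L^2_{\rm loc}$. Integrate them against $\chi^2$, with $\chi\in C_c^\infty$, to get
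\[
\gamma\int f^n\chi^2+\frac12\int|\nabla f^n|_G^2\chi^2\le K+K\|\chi\nabla f^n\|_{L^2}.
\]
Together with the lower bound on $f^n$ and Poincar\'e's inequality, this bounds $f^n$ in $H^1_{\rm loc}$. Along a subsequence, $f^n\to f$ weakly in $H^1_{\rm loc}$, strongly in $L^2_{\rm loc}$, and almost everywhere.

Weak lower semicontinuity gives $\cG[f]\le0$ in distributions. Dropping the quadratic gradient term shows that $f$ is a weak subsolution of a linear elliptic equation. It is therefore locally bounded above \cite[Theorem 8.17]{GT}, and it is locally bounded below by assumption.

For the reverse inequality we use an exponential test function, as in \cite{BMP}. Choose $k$ with $ka\ge G$. For $0\le\chi\in C_c^\infty$, put $\varphi=\chi e^{kf}\in H^1\cap L^\infty$. Testing against $\varphi e^{-kf^n}$ gives
\begin{align*}
o(1)={}&\int\Big(\gamma f^n-\tfrac12|x|_Q^2-Ax\cdot\nabla f^n\Big)\varphi e^{-kf^n}
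+\frac12\int e^{-kf^n}a\nabla f^n\cdot\nabla\varphi\\
&-\frac12\int\varphi\,\big|e^{-kf^n/2}\nabla f^n\big|_{ka-G}^2 .
\end{align*}
On the support of $\chi$, the exponentials converge boundedly and almost everywhere. The first two integrals therefore converge, and the third integral is weakly lower semicontinuous. In the limit we obtain $\langle\cG[f],\chi\rangle\ge0$. Thus $f$ is a locally bounded weak solution of a uniformly elliptic scalar equation with smooth coefficients and quadratic growth in the gradient. Such solutions are smooth \cite[Chapter 4]{LU}, and Theorem \ref{T:growth}(ii) applies.

(iii) The convergence is locally uniform by Remark \ref{R:path}. The bounds of Theorem \ref{T:growth}(i) are uniform in $s\ge0$. Schauder estimates improve the convergence to $C^2_{\rm loc}$, and dominated convergence completes the argument.

(iv) In the first case, part (ii) shows that every subsequence has a further subsequence converging to some $V_{h'}\ge\underline V$. By (\ref{trace}), $h'=+\infty$ on $S$, so $V_{h'}=V_+$.

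In the second case, $\underline V\le V_-+k(1+\rho)$ for some $k>0$. For $s\ge k+1$, the construction of $V_{s\rho}$ gives $V_{s\rho}\ge V_-+\underline v_{(k+1)\rho}$. By Lemma \ref{L:sub}, the right side exceeds $\underline V$ outside a fixed compact set. On that compact set, $V_{s\rho}\to V_+>\underline V$ uniformly.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGW} M. Akian, S. Gaubert, and C. Walsh, How to find horizon-independent optimal strategies leading off to infinity: a max-plus approach, \textit{Proceedings of the 45th IEEE Conference on Decision and Control}, 2006. arXiv:math/0609243.

\bibitem{BM} G. Barles and J. Meireles, On unbounded solutions of ergodic problems in $\R^m$ for viscous Hamilton-Jacobi equations, \textit{Communications in Partial Differential Equations}, Vol. 41, 2016.

\bibitem{BMP} L. Boccardo, F. Murat, and J.-P. Puel, Existence of bounded solutions for nonlinear elliptic unilateral problems, \textit{Annali di Matematica Pura ed Applicata}, Vol. 152, pp. 183-196, 1988.

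\bibitem{CIL} M. Crandall, H. Ishii, and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \textit{Bulletin of the American Mathematical Society}, Vol. 27, pp. 1-67, 1992.

\bibitem{COR} M. Cranston, S. Orey, and U. R\"osler, The Martin boundary of two-dimensional Ornstein-Uhlenbeck processes, in \textit{Probability, Statistics and Analysis}, London Mathematical Society Lecture Note Series, Vol. 79, 1983.

\bibitem{DL} F. Da Lio and O. Ley, Uniqueness results for second-order Bellman-Isaacs equations under quadratic growth assumptions and applications, \textit{SIAM Journal on Control and Optimization}, Vol. 45, pp. 74-106, 2006.

\bibitem{ETO} C. Esteve-Yag\"ue, R. Tsai, and S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716, 2026.

\bibitem{GT} D. Gilbarg and N. Trudinger, \textit{Elliptic Partial Differential Equations of Second Order}, second edition, Springer, 1983.

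\bibitem{Hamilton} R. Hamilton, A matrix Harnack estimate for the heat equation, \textit{Communications in Analysis and Geometry}, Vol. 1, pp. 113-126, 1993.

\bibitem{Hornik} K. Hornik, Approximation capabilities of multilayer feedforward networks, \textit{Neural Networks}, Vol. 4, pp. 251-257, 1991.

\bibitem{IM} H. Ishii and H. Mitake, Representation formulas for solutions of Hamilton-Jacobi equations with convex Hamiltonians, \textit{Indiana University Mathematics Journal}, Vol. 56, 2007.

\bibitem{JSC} D. Jiang, J. Sirignano, and S. Cohen, Global convergence of deep Galerkin and PINNs methods for solving partial differential equations, arXiv:2305.06000, 2023.

\bibitem{KS} H. Kaise and S.-J. Sheu, On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control, \textit{Annals of Probability}, Vol. 34, pp. 284-320, 2006.

\bibitem{LU} O. Ladyzhenskaya and N. Ural'tseva, \textit{Linear and Quasilinear Elliptic Equations}, Academic Press, 1968.

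\bibitem{LR} P. Lancaster and L. Rodman, \textit{Algebraic Riccati Equations}, Oxford University Press, 1995.

\bibitem{LY} P. Li and S.-T. Yau, On the parabolic kernel of the Schr\"odinger operator, \textit{Acta Mathematica}, Vol. 156, pp. 153-201, 1986.

\bibitem{RW} R. T. Rockafellar and R. Wets, \textit{Variational Analysis}, Springer, 1998.

\bibitem{DGM} J. Sirignano and K. Spiliopoulos, DGM: A deep learning algorithm for solving partial differential equations, \textit{Journal of Computational Physics}, Vol. 375, pp. 1339-1364, 2018. arXiv:1708.07469.

\bibitem{SSC} J. Sirignano, K. Spiliopoulos, and S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726, 2026.

\bibitem{WLHW} C. Wang, S. Li, D. He, and L. Wang, Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?, \textit{Advances in Neural Information Processing Systems}, 2022.

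\bibitem{Willems} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, \textit{IEEE Transactions on Automatic Control}, Vol. 16, pp. 621-634, 1971.

\bibitem{YMA} H. You, L. Molu, and I. Abraham, Is Bellman equation enough for learning control?, arXiv:2503.02171, 2025.

\end{thebibliography}
\end{document}
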